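# A Pathwise Proof of Finite-Sum Convergence for Clipped SGD under Heavy-Tailed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Shestakov, Takáč and Gorbunov (2026) showed that the error of clipped SGD on a convex smooth finite sum is controlled by an empirical $\alpha$-th moment of the gradients at the population minimizer, for any $\alpha\in(1,2]$. We prove this theorem from one identity for the clipping operator and a three-line estimate that holds on every sample path. The argument needs no bias lemma, co-coercivity or Young's inequality, and $\alpha=2$ is not a special case. It gives explicit constants, removes one of the four terms of the original bound, and lifts the restrictions on the size of the steps and clipping radii. The function appearing in the identity also yields short proofs of the accompanying generalization and strongly convex bounds.

## 1. Introduction

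Clipping limits how far one sample can move a stochastic gradient method, which makes it a natural tool for heavy-tailed data. We consider a population objective and its empirical counterpart on a set $\mathcal X\subset\mathbb R^d$,

$$F(x):=\mathbb E_{\xi\sim\mathcal D}[f(x,\xi)],\qquad F_N(x):=\frac1N\sum_{i=1}^N f_i(x), \tag{1}$$

where $f_i:=f(\cdot,\xi_i)$ and $\xi_1,\dots,\xi_N$ are independent draws from $\mathcal D$. Let $x_\star$ and $\widehat x$ minimize $F$ and $F_N$ over $\mathcal X$. Starting from $x^1\in\mathcal X$, ClipSGD draws independent uniform indices $i_t\in\{1,\dots,N\}$ and sets

$$x^{t+1}=\mathrm{proj}_{\mathcal X}\big(x^t-\gamma_t\,\mathrm{clip}_{\lambda_t}(\nabla f_{i_t}(x^t))\big),\qquad \mathrm{clip}_\lambda(g):=\frac{g}{\max\{1,\|g\|/\lambda\}}. \tag{2}$$

Suppose that the losses are convex and $L$-smooth and that $\mathcal X$ is compact and convex with diameter $\Delta$. For $\alpha\in(1,2]$, put

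$$A:=\frac1N\sum_{i=1}^N\|\nabla f_i(x_\star)\|^\alpha+L^\alpha\Delta^\alpha .$$

The main theorem of Shestakov et al. (2026, Theorem 3.2) assumes non-increasing steps $\gamma_t\le 1/(4L)$ and radii $\lambda_t\ge 288L\Delta+2\|\nabla F_N(x^1)\|$. It bounds the expected optimization error of the average iterate by

$$\mathcal O\left(\frac{\Delta^2}{\gamma_TT}+\frac AT\sum_{t=1}^T\gamma_t\lambda_t^{2-\alpha}+\frac{\Delta A}T\sum_{t=1}^T\lambda_t^{1-\alpha}+I(\alpha\ne2)\frac{\Delta^{\frac2{2-\alpha}}L^{\frac\alpha{2-\alpha}}}{T}\sum_{t=1}^T\lambda_t^{\frac{2-2\alpha}{2-\alpha}}\right). \tag{3}$$

This bound avoids the empirical second moment, which grows polynomially in $N$ when the tail index is below two.

The original proof estimates the conditional bias of the clipped gradient by a lemma of Sadiev et al. (2023). It splits the resulting centered moment into four pieces, converts two of them into objective gaps by co-coercivity, and absorbs those gaps, using Young's inequality for $\alpha<2$ and a separate argument for $\alpha=2$. At the end it passes from $\widehat x$ to $x_\star$ at the price $L^\alpha\Delta^\alpha$.

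Our proof rests on two observations. First, paying this price at the start already controls every gradient the method can encounter:

$$\|\nabla f_i(x)\|\le G_i:=\|\nabla f_i(x_\star)\|+L\Delta\qquad\text{for all }x\in\mathcal X. \tag{4}$$

Second, a clipped step has two costs, the squared norm of the part that is kept and the norm of the part that is discarded. They combine exactly:

$$\|\mathrm{clip}_\lambda(g)\|^2+\lambda\,\|g-\mathrm{clip}_\lambda(g)\|=\min\{\|g\|^2,\lambda\|g\|\}. \tag{5}$$

What remains is a telescoping sum. The complete proof is the first part of Appendix B and is independent of the other appendices.

### 1.1. Contributions

- **A short proof of the convex convergence theorem.** We obtain (3) without its last term, with constants at most $2$, for all non-increasing positive steps and all positive radii (Theorem 3.2).

- **Short proofs of the companion bounds.** Adding one sample to the empirical risk minimization (ERM) problem has a cost of the form (5). This gives the generalization theorem of Shestakov et al. (2026) at full strength (Theorem 3.1). We also derive their two strongly convex rates from one recursion (Theorem 3.4).

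- **The critical tail index.** For tails of index $\alpha\in(1,2)$, the same proofs give excess risk $\mathcal O(N^{1-\alpha})$ and an optimization bound with no factor $\ln N$ (Corollary 3.3).

## 2. Related work

We discuss the sources of our arguments, first for optimization and then for generalization.

**Analyses of clipped methods.** The closest precedent is Lemma 9 of Zhang et al. (2020), which bounds the second moment and the bias of a clipped gradient by an uncentered $\alpha$-th moment. Parletta et al. (2022; 2024) combine bias and second-moment estimates with the projected subgradient inequality for Lipschitz objectives, taking radii above the Lipschitz constant. Suvorikova et al. (2026), who work with moments of order at least two, note that smoothness controls uncentered moments on a bounded region. Nekrasova et al. (2026) analyze clipping under weak-$L^\alpha$ noise, the type of tail condition used in Corollary 3.3.

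We know of no second published proof of (3). The shortest one we can assemble from earlier work starts from (4), applies the two estimates of Zhang et al. conditionally at each step, and sums by parts. That route would also remove the restrictions on the schedules. Ours shortens it further: (5) replaces both estimates, the conditional mean of the clipped gradient is never introduced, and the potential telescopes directly.

**Online learning.** The one-step projection inequality and the term $\Delta^2/(2\gamma_T)$ come from the analysis of online gradient descent by Zinkevich (2003). Charging the discarded part of a gradient to the diameter, path by path, is a device of Cutkosky (2019), who clips at the largest norm seen so far. Liu (2025) and Fatkhullin et al. (2025) show that on a bounded domain even unclipped SGD converges in expectation under an $\alpha$-th moment condition. Liu's way of trading powers of the gradient for powers of the diameter reappears in our proof of Theorem 3.1.

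**Stability of ERM.** Shestakov et al. (2026) follow the replace-one arguments of Shalev-Shwartz et al. (2010) and Liu & Tong (2024), with two tuned applications of Young's inequality. We use the standard leave-one-out comparison (see Koren & Levy, 2015; Gonen & Shalev-Shwartz, 2016), which involves one gradient and requires no tuning. Like Lei & Ying (2020) and Shestakov et al., we then use smoothness to bound that gradient in terms of the risk.

## 3. Main results

**Notation.** Norms are Euclidean. We write $\mathbb E_i$ for the uniform average over the dataset and $\mathbb E_{\rm alg}$ for the expectation over the indices $i_t$ given the dataset. Schedules may depend on the dataset but not on these indices. We take $f$ jointly measurable and differentiable in $x$, with $F$ finite and $\nabla F=\mathbb E\nabla f(\cdot,\xi)$. For $\lambda>0$ and $s\ge0$, let $h_\lambda(s):=\min\{s^2,\lambda s\}$. This function increases in $s$. Since a minimum is at most a weighted geometric mean,

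$$h_\lambda(s)\le (s^2)^{p-1}(\lambda s)^{2-p}=\lambda^{2-p}s^p\qquad\text{for }p\in(1,2]. \tag{6}$$

**Assumptions.** Conditions on $f(\cdot,\xi)$ are required for almost every $\xi$.

**Assumption 3.1** (Convexity). *The loss $f(\cdot,\xi)$ is convex on $\mathbb R^d$.*

**Assumption 3.2** (Strong convexity). *For a fixed $\mu>0$, the function $f(\cdot,\xi)-\frac\mu2\|\cdot\|^2$ is convex on $\mathbb R^d$.*

**Assumption 3.3** (Smoothness). *The gradient $\nabla f(\cdot,\xi)$ is $L$-Lipschitz on $\mathbb R^d$.*

**Assumption 3.4** (Compact set). *The domain $\mathcal X$ is compact and convex, with diameter $\Delta>0$.*

**Assumption 3.5** (Tail at the minimizer). *For some $\tau>0$ and $\alpha\in(1,2]$, we have $\mathbb P(\|\nabla f(x_\star,\xi)\|>r)\le(\tau/r)^\alpha$ for all $r>0$.*

The first four assumptions are those of Shestakov et al. (2026). The fifth is implied by their condition $\mathbb P(\|\nabla f(x_\star,\xi)-\nabla F(x_\star)\|\ge r)\sim cr^{-\alpha}$. It makes all moments of order $q<\alpha$ finite.

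### 3.1. Generalization bounds

The first result concerns the exact empirical minimizer.

**Theorem 3.1.** *Suppose Assumptions 3.2–3.4 hold. Let $q\in(1,2)$ satisfy $\sigma^q:=\mathbb E\|\nabla f(x_\star,\xi)\|^q<\infty$, and put $K:=\Delta^{2-q}/(\mu N)^{q-1}$. Then for every $N\ge1$,*

$$\mathbb E[F(\widehat x)-F(x_\star)]\le K\max\big\{2\sigma,\,(8LK)^{\frac1{2-q}}\big\}^q. \tag{7}$$

*In particular, if $N\ge c\,\big(L\Delta^{2-q}/(\mu^{q-1}\sigma^{2-q})\big)^{1/(q-1)}$ for a constant $c>0$, then*

$$\mathbb E[F(\widehat x)-F(x_\star)]\le C\,\frac{\Delta^{2-q}\sigma^q}{\mu^{q-1}N^{q-1}}. \tag{8}$$

*Here $C$ depends only on $c$ and $q$, and $C=4$ suffices when $c^{q-1}\ge8$. For $\beta\in(0,1)$, each bound divided by $\beta$ holds for $F(\widehat x)-F(x_\star)$ with probability at least $1-\beta$.*

This contains Theorem 3.1 and Corollary A.2 of Shestakov et al. (2026). The proof is in Appendix A.

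### 3.2. Convergence guarantees for convex functions

We now state the main theorem.

**Theorem 3.2.** *Suppose Assumptions 3.1, 3.3 and 3.4 hold. Let $\gamma_t>0$ be non-increasing, let $\lambda_t>0$ be arbitrary, and put $\overline x^T:=\frac1T\sum_{t=1}^Tx^t$. Then for every $\alpha\in(1,2]$,*

$$\mathbb E_{\rm alg}\big[F_N(\overline x^T)-F_N(\widehat x)\big]\le\frac{\Delta^2}{2\gamma_TT}+\frac{A}{T}\sum_{t=1}^T\max\big\{\gamma_t\lambda_t^{2-\alpha},\,2\Delta\lambda_t^{1-\alpha}\big\}, \tag{9}$$

*where $A=\mathbb E_i\|\nabla f_i(x_\star)\|^\alpha+L^\alpha\Delta^\alpha$.*

Bounding the maximum by a sum gives the first three terms of (3). The fourth term is nonnegative, so the original theorem follows for every schedule it allows. The choices $\gamma_t\propto t^{-1/\alpha}$, $\lambda_t\propto t^{1/\alpha}$ give the rate $\mathcal O(T^{(1-\alpha)/\alpha})$, since $\sum_{t\le T}t^{1/\alpha-1}\le\alpha T^{1/\alpha}$. So do the constant choices $\gamma_t\propto T^{-1/\alpha}$, $\lambda_t\propto T^{1/\alpha}$.

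**Bounds at the critical tail index.** The proofs of Theorems 3.1 and 3.2 first produce a bound in terms of $h_\lambda$ and only then apply (6). Integrating $h_\lambda$ against the tail directly works even when the $\alpha$-th moment is infinite.

**Corollary 3.3.** *Suppose Assumptions 3.3–3.5 hold with $\alpha\in(1,2)$, and put $C_\alpha:=\frac{\alpha}{(\alpha-1)(2-\alpha)}$.*

1. *Under Assumption 3.2, for $N\ge8L/\mu$,*
$$\mathbb E[F(\widehat x)-F(x_\star)]\le\frac{4C_\alpha\tau^\alpha\Delta^{2-\alpha}}{(\mu N)^{\alpha-1}}.$$

2. *In the setting of Theorem 3.2, let the schedules be independent of the dataset. Then (9) holds in expectation over both the dataset and the indices, with $A$ replaced by $C_\alpha\tau^\alpha+L^\alpha\Delta^\alpha$.*

The first part matches the lower bound in Lemma 3.1 of Shestakov et al. (2026) with no loss in the exponent. The second gives the expected rate $\mathcal O(T^{(1-\alpha)/\alpha})$ uniformly in $N$, where their Corollary 3.6 has a factor $\ln N$. The proof is in Appendix C.

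### 3.3. Convergence guarantees for strongly convex functions

Under strong convexity, one inequality covers both clipping schedules studied by Shestakov et al. (2026).

**Theorem 3.4.** *Suppose Assumptions 3.2–3.4 hold and $\alpha\in(1,2]$. Take $w_t:=t+16L/\mu$, $\gamma_t:=4/(\mu w_t)$ and any $\lambda_t\ge2L\Delta$. Put*

$$W_T:=\sum_{t=1}^Tw_t,\qquad \widetilde x^T:=\frac1{W_T}\sum_{t=1}^Tw_tx^t,\qquad M:=\mathbb E_i\|\nabla f_i(\widehat x)\|^\alpha,\qquad B_t:=M\lambda_t^{1-\alpha}.$$

*Then*

$$\mathbb E_{\rm alg}\big[F_N(\widetilde x^T)-F_N(\widehat x)\big]\le\frac{64L^2\Delta^2}{\mu W_T}+\frac1{W_T}\sum_{t=1}^T\left(\frac{8M\lambda_t^{2-\alpha}}\mu+2w_t\min\Big\{\frac{B_t^2}\mu,\Delta B_t\Big\}\right). \tag{10}$$

Since $W_T\ge T^2/2$, the schedules $\lambda_t=\lambda_0t^{1/\alpha}$ and $\lambda_t=\lambda_0t$ give leading terms of order

$$\frac{M\lambda_0^{2-\alpha}+M^2\lambda_0^{2-2\alpha}}{\mu T^{2(\alpha-1)/\alpha}}\qquad\text{and}\qquad\frac{M\lambda_0^{2-\alpha}/\mu+\Delta M\lambda_0^{1-\alpha}}{T^{\alpha-1}},$$

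respectively. These are the rates of their Theorems C.4 and C.5, on which their Theorem 3.7 rests. The term containing $\Delta M$ has no factor $1/\mu$ here. This agrees with their Corollary C.6, although their theorem statements display that factor.

## 4. Conclusion

The finite-sum guarantee for ClipSGD is the expectation of a deterministic inequality in which a gradient of norm $s$ costs a multiple of $\min\{s^2,\lambda s\}$. The same function, with $\lambda=\mu N\Delta$, bounds the effect of one sample on ERM. Both arguments rely on the bounded domain, and we do not address unbounded domains or logarithmic dependence on the confidence level.

## A. Generalization bounds

We begin with two textbook facts. Neither is used for Theorem 3.2.

**Lemma A.1.** *Let $\mathcal X$ be convex and $x\in\mathcal X$.*

*(a) If $u$ minimizes a differentiable $m$-strongly convex function $\varphi$ over $\mathcal X$, then $\varphi(x)-\varphi(u)\ge\frac m2\|x-u\|^2$.*

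*(b) Under Assumptions 3.1 and 3.3, $\mathbb E\|\nabla f(x,\xi)-\nabla f(x_\star,\xi)\|^2\le2L(F(x)-F(x_\star))$. The same holds with $(\mathbb E_i,F_N,\widehat x)$ in place of $(\mathbb E,F,x_\star)$.*

*Proof.* Part (a) is strong convexity combined with the optimality condition $\langle\nabla\varphi(u),x-u\rangle\ge0$. For (b), every convex $L$-smooth $\varphi$ on $\mathbb R^d$ satisfies

$$\|\nabla\varphi(x)-\nabla\varphi(u)\|^2\le2L\big(\varphi(x)-\varphi(u)-\langle\nabla\varphi(u),x-u\rangle\big)$$

for all $x,u$ (Nesterov, 2018, Theorem 2.1.5). Average this over the losses, take $u$ to be the minimizer of their average, and drop the inner product by the optimality condition. $\square$

**Proof of Theorem 3.1.** Put $\varepsilon:=\mathbb E[F(\widehat x)-F(x_\star)]$. All losses below are integrable, because on $\mathcal X$ we have $|f(x,\xi)-f(x_\star,\xi)|\le\Delta\|\nabla f(x_\star,\xi)\|+L\Delta^2/2$.

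Draw one more sample $\xi=\xi_{N+1}$, and let $y$ minimize $(N+1)F_{N+1}=NF_N+f(\cdot,\xi)$ over $\mathcal X$. This minimizer is unique, hence symmetric in the $N+1$ samples, so

$$\mathbb Ef(y,\xi)=\mathbb EF_{N+1}(y)\le\mathbb EF_{N+1}(x_\star)=F(x_\star).$$

By independence, $\mathbb Ef(\widehat x,\xi)=\mathbb EF(\widehat x)$. Thus $\varepsilon\le\mathbb ED$, where $D:=f(\widehat x,\xi)-f(y,\xi)$.

Let $r:=\|\widehat x-y\|$ and $g:=\nabla f(\widehat x,\xi)$. Both $NF_N$ and $NF_N+f(\cdot,\xi)$ are $\mu N$-strongly convex. Applying Lemma A.1(a) to each and adding gives $\mu Nr^2\le D$, while convexity gives $D\le\|g\|r$. Hence $r\le\min\{\|g\|/(\mu N),\Delta\}$, and

$$\varepsilon\le\mathbb E\big[\|g\|r\big]\le\frac{\mathbb E\,h_{\mu N\Delta}(\|g\|)}{\mu N}\overset{(6)}{\le}K\,\mathbb E\|g\|^q. \tag{11}$$

Lemma A.1(b), applied conditionally on $\widehat x$, gives

$$\mathbb E\|g-\nabla f(x_\star,\xi)\|^2\le2L\varepsilon. \tag{12}$$

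By Minkowski's inequality and $q\le 2$, we conclude that $\varepsilon\le K(\sigma+\sqrt{2L\varepsilon})^q$. If $\sqrt{2L\varepsilon}\le\sigma$, then $\varepsilon\le K(2\sigma)^q$. Otherwise $0<\varepsilon\le K(8L\varepsilon)^{q/2}$, which rearranges to $\varepsilon\le K(8LK)^{q/(2-q)}$. This proves (7).

The condition on $N$ says that $LK\le c^{1-q}\sigma^{2-q}$, so (8) holds with $C=\max\{2,(8c^{1-q})^{1/(2-q)}\}^q$. The probability bounds follow from Markov's inequality, since $F(\widehat x)\ge F(x_\star)$. $\square$

## B. Optimization bounds

Throughout, $g_t:=\nabla f_{i_t}(x^t)$, $c_t:=\mathrm{clip}_{\lambda_t}(g_t)$ and $r_t:=\|x^t-\widehat x\|\le\Delta$.

**Convex case.** We first verify identity (5).

**Lemma B.1.** *If $c=\mathrm{clip}_\lambda(g)$, then $\|c\|^2+\lambda\|g-c\|=h_\lambda(\|g\|)$.*

*Proof.* For $\|g\|\le\lambda$ the left side is $\|g\|^2$. For $\|g\|>\lambda$ it is $\lambda^2+\lambda(\|g\|-\lambda)=\lambda\|g\|$. $\square$

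**Proof of Theorem 3.2.** Projection onto $\mathcal X$ does not increase the distance to $\widehat x$, so

$$r_{t+1}^2\le r_t^2-2\gamma_t\langle c_t,x^t-\widehat x\rangle+\gamma_t^2\|c_t\|^2. \tag{13}$$

Put $d_t:=\Delta^2-r_t^2\in[0,\Delta^2]$, $m_t:=\max\{\gamma_t/2,\Delta/\lambda_t\}$ and $\gamma_0:=\gamma_1$. For every sequence of indices,

$$\begin{aligned}
f_{i_t}(x^t)-f_{i_t}(\widehat x)&\le\langle c_t,x^t-\widehat x\rangle+\Delta\|g_t-c_t\|\\
&\le\frac{d_{t+1}-d_t}{2\gamma_t}+m_t\big(\|c_t\|^2+\lambda_t\|g_t-c_t\|\big)\\
&\le\frac{d_{t+1}}{2\gamma_t}-\frac{d_t}{2\gamma_{t-1}}+m_t\,h_{\lambda_t}(G_{i_t}).
\end{aligned}$$

The first line uses convexity and Cauchy–Schwarz. The second uses (13). The third uses $\gamma_t\le\gamma_{t-1}$, Lemma B.1, and the smoothness bound $\|g_t\|\le G_{i_t}$ from (4).

Sum over $t\le T$. The differences telescope to at most $\Delta^2/(2\gamma_T)$. Since $i_t$ is uniform and independent of $x^t$, taking expectations and using the convexity of $F_N$ gives

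$$\mathbb E_{\rm alg}\big[F_N(\overline x^T)-F_N(\widehat x)\big]\le\frac{\Delta^2}{2\gamma_TT}+\frac1T\sum_{t=1}^Tm_t\,\mathbb E_ih_{\lambda_t}(G_i). \tag{14}$$

By (6) and $(a+b)^\alpha\le2(a^\alpha+b^\alpha)$, we have $\mathbb E_ih_{\lambda_t}(G_i)\le2A\lambda_t^{2-\alpha}$. This is (9). $\square$

**Strongly convex case.** Here we use two further properties of $h_\lambda$.

**Lemma B.2.** *For $a,b\ge0$,*

$$h_\lambda(a+b)\le2h_\lambda(a)+2h_\lambda(b)\le 2h_\lambda(a)+2b^2\qquad\text{and}\qquad\lambda\,(a-\lambda/2)_+\le h_\lambda(a).$$

*Proof.* The function $\sqrt{h_\lambda(s)}=\min\{s,\sqrt{\lambda s}\}$ is concave and vanishes at zero, so it is subadditive. Squaring gives the first claim. For the second, $\lambda a-\lambda^2/2$ is at most both $\lambda a$ and $a^2$. $\square$

**Proof of Theorem 3.4.** Let $e_t:=F_N(x^t)-F_N(\widehat x)$ and $a_t:=\|\nabla f_{i_t}(\widehat x)\|$, and write $\mathbb E_t$ for the expectation over $i_t$ alone. Lemma B.1 gives $\|c_t\|^2\le h_{\lambda_t}(\|g_t\|)$. Since $\|g_t\|\le a_t+L\Delta\le a_t+\lambda_t/2$, we also have $\|g_t-c_t\|\le(a_t-\lambda_t/2)_+$. Lemma B.2, (6) and Lemma A.1(b) therefore yield

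$$\mathbb E_t\|c_t\|^2\le2M\lambda_t^{2-\alpha}+4Le_t,\qquad\mathbb E_t\|g_t-c_t\|\le B_t.$$

By strong convexity and (13),

$$e_t+\frac\mu2r_t^2\le\mathbb E_t\langle g_t,x^t-\widehat x\rangle\le\frac{r_t^2-\mathbb E_tr_{t+1}^2}{2\gamma_t}+\gamma_tM\lambda_t^{2-\alpha}+2\gamma_tLe_t+r_tB_t.$$

We have $2\gamma_tL\le\frac12$ and $r_tB_t\le\frac\mu4r_t^2+\min\{B_t^2/\mu,\Delta B_t\}$. Multiplying by $2w_t$ and using $w_t(w_t-2)\le w_{t-1}^2$ gives

$$w_te_t\le\frac\mu4\big(w_{t-1}^2r_t^2-w_t^2\,\mathbb E_tr_{t+1}^2\big)+\frac{8M\lambda_t^{2-\alpha}}\mu+2w_t\min\Big\{\frac{B_t^2}\mu,\Delta B_t\Big\}.$$

Take expectations and sum over $t\le T$. The first term telescopes to at most $\frac\mu4w_0^2\Delta^2=64L^2\Delta^2/\mu$. Dividing by $W_T$ and using the convexity of $F_N$ proves (10). $\square$

## C. Bounds at the critical tail index

**Proof of Corollary 3.3.** Let $Z:=\|\nabla f(x_\star,\xi)\|$. By Assumption 3.5,

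$$\mathbb Eh_\lambda(Z)=\int_0^\lambda2r\,\mathbb P(Z>r)\,dr+\lambda\int_\lambda^\infty\mathbb P(Z>r)\,dr\le\Big(\frac2{2-\alpha}+\frac1{\alpha-1}\Big)\tau^\alpha\lambda^{2-\alpha}=C_\alpha\tau^\alpha\lambda^{2-\alpha}. \tag{15}$$

For the first part, (11), (12) and Lemma B.2 give

$$\mu N\varepsilon\le2\,\mathbb Eh_{\mu N\Delta}(Z)+4L\varepsilon.$$

When $N\ge8L/\mu$, the last term is at most $\mu N\varepsilon/2$. Rearranging and applying (15) proves the claim.

For the second part, average (14) over the dataset. Each $G_i$ has the law of $Z+L\Delta$, and Lemma B.2, (6) and (15) give

$$\mathbb Eh_{\lambda_t}(Z+L\Delta)\le2\big(C_\alpha\tau^\alpha+L^\alpha\Delta^\alpha\big)\lambda_t^{2-\alpha}.$$

Substituting this into the averaged inequality completes the proof. $\square$
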